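# How Fast Can Policy Gradients Grow in Transformer World Models?

Claude

*Autonomous unpublished manuscript*

## Abstract

Ma et al. (2024) bound the policy gradient through a history-conditioned world model by an exponential in the horizon $H$, and attribute this growth to circuitous gradient paths. We determine the worst-case growth when the world model is a softmax transformer. If states and actions are separate tokens, the gradient of their objective is polynomial in $H$, for any depth and any fixed weights. For heads of dimension $d$ and logit scale $B\ge d$, the worst-case degree is $\kappa(B/d)^{d/2}$ up to a factor $C^{\pm d}$, where $\kappa$ is the gain of one forward pass. We also give matching bounds at every finite horizon. They show that exponential growth can last for about $(B/d)^{(d+1)/2}$ steps and no longer. With other tokenizations, skip connections, or no stop-gradient, the worst case is polynomial, $e^{\Theta(\sqrt H)}$, or exponential. Which case occurs depends only on the paths that avoid all keys and values.

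## 1 Introduction

A policy can be trained by unrolling a learned world model and differentiating the predicted return. This works only if the gradient stays under control as the horizon grows.

Ma et al. (2024) study this issue for two kinds of model. A History World Model (HWM) reads past states and actions. If its Jacobian with respect to each past state has norm at most $L_s$, their Theorem 1 gives the bound $O(L_s^H)$, which they present as tight. An Actions World Model (AWM) reads only actions, and for one attention layer they obtain $O(H^3)$. Together, these bounds suggest an exponential gap between the two designs.

The example behind the exponential bound, however, gives every past state the same fixed influence. A softmax head cannot do this, because its weights sum to one. It could still create long gradient paths by always attending to its newest tokens. We therefore ask: *for how long can attention keep favoring the tokens it has just produced?*

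We answer with a sharp inequality for the sum, over all tokens, of the largest weight each token can receive. Its proof follows the log-partition function and its Legendre transform at the same time, and links the two through the Mahler volume. Three results follow.

- For transformer HWMs with interleaved tokens, the exponential bound improves to a polynomial one, with no smallness condition on the weights (Theorem 1).
- The exponent is optimal at every horizon and logit scale, up to factors depending only on the head dimension and the gain (Theorem 2).
- In general rollouts, paths through keys and values never raise the exponential growth rate (Theorem 3). This also covers the full gradient without stop-gradient, for both HWMs and AWMs.

## 2 Background

**Problem definition.** We use the deterministic setting of Ma et al. The initial state $\hat s_1$ is fixed, the reward satisfies $\|\nabla r\|\le L_r$, and the policy satisfies $\|\partial_\theta\pi_\theta\|\le L_\pi$. An HWM $h$ defines the objective

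$$J^h(\theta;H)=\sum_{t=1}^H r(\hat s_t),\qquad \hat s_{t+1}=h(\hat s_{1:t},a_{1:t}),\qquad a_t=\pi_\theta(\mathrm{sg}[\hat s_t]),\tag{1}$$

where $\mathrm{sg}$ is the stop-gradient. An AWM uses $\hat s_{t+1}=g(\hat s_1,a_{1:t})$ instead. Norms are Euclidean or operator norms. The letter $C$ denotes an absolute constant that may increase from line to line.

**Transformers.** A causal transformer with $L$ layers and $p$ heads per layer maps tokens $e_1,e_2,\dots$ to outputs $y_1,y_2,\dots$. It first embeds $e_i$ as $z_i^0$. In layer $l$, each head computes from $z_i^{l-1}$ a query $q_i\in\mathbb R^d$, a key $x_i\in\mathbb R^d$ and a value $v_i$, and returns

$$o_i=\sum_{k\le i}w_{ik}v_k,\qquad w_{ik}=\frac{e^{q_i\cdot x_k}}{\sum_{j\le i}e^{q_i\cdot x_j}}.$$

The layer outputs $z_i^l=\varphi_i^l(z_i^{l-1},o_i^1,\dots,o_i^p)$, and $y_i$ is a readout of $z_i^L$. All tokenwise maps are differentiable and may depend on the position. This covers MLPs, residual connections, normalization, and absolute or rotary position encodings.

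We assume the following along the rollout.

- Keys satisfy $\|x_i\|\le1$ and queries satisfy $\|q_i\|\le B$. The scale of the keys is absorbed into the queries.
- A constant $\Gamma\ge1$ bounds the values. It also bounds the Jacobians of the embeddings, readouts and value maps, and of $\varphi_i^l$ in each argument.
- The same $\Gamma$ bounds the gradient of each logit with respect to a hidden state, taken through its query or through its key.

A GPT-2-style network with fixed weights satisfies these conditions for all inputs and lengths, because LayerNorm with $\epsilon>0$ has bounded output and bounded Jacobian. By a *fixed model* we mean one for which $B$ and $\Gamma$ do not depend on $H$.

**The growth function.** Enlarging $B$ if needed, write $B=db$ with $b\ge1$. Define

$$N=b^{(d+1)/2},\qquad \ell=\log(e+H/N),\qquad \Phi(H)=\min\Big\{H,\ b^{d/2}\sqrt{\ell(b+\ell)}\Big\}.$$

Up to absolute constants,

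$$\Phi(H)\asymp\begin{cases}H,&H\le N,\\ N\sqrt{\ell},&N\le H\le Ne^b,\\ b^{d/2}\,\ell,&H\ge Ne^b.\end{cases}$$

The function $\Phi$ is increasing and satisfies $\Phi(2H)\le2\Phi(H)$ and $\log H\le2\Phi(H)$. As $H\to\infty$, $\Phi(H)=b^{d/2}\log H+O_{b,d}(1)$.

## 3 Policy Gradient Growth with History World Models

We first record what bounded Jacobians alone can give. Take $h=a_t+L_s\sum_{k\le t}\hat s_k$ and $\pi_\theta\equiv\theta$. This model satisfies the hypotheses of Theorem 1 of Ma et al., and $d\hat s_t/d\theta=(1+L_s)^{t-2}$ for $t\ge2$. The base of their exponential should therefore read $1+L_s$, and any subexponential bound must use the architecture.

In this section, a *transformer HWM* reads the tokens $\hat s_1,a_1,\dots,\hat s_t,a_t$ and predicts $\hat s_{t+1}=y_{2t}$. Giving states and actions separate tokens is common in world models (Micheli et al., 2023; Robine et al., 2023). Section 4 treats other layouts.

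### 3.1 Circuitous Paths Have Polynomial Total Weight

For a head with keys $x_1,x_2,\dots$, define the *sensitivity* of token $k$ as

$$\sigma_k=\max_{\|q\|\le B}\frac{e^{q\cdot x_k}}{\sum_{j\le k}e^{q\cdot x_j}}.$$

Then $w_{ik}\le\sigma_k$ for all $i\ge k$. Let $\bar\sigma_k$ be the average of $\sigma_k$ over all $Lp$ heads. The first lemma describes one forward pass. All proofs are in Appendix A.

**Lemma 1.** *Write $\partial y_i/\partial e_k=\mathbf 1\{i=k\}A_i+E_{ik}$, where $A_i$ is the derivative obtained by detaching all keys and values. With $\kappa=L\Gamma^2(6p\Gamma^3)^L$,*

$$\sum_{k\le i}\Big\|\frac{\partial y_i}{\partial e_k}\Big\|\le\kappa,\qquad \|E_{ik}\|\le\kappa\bar\sigma_k.\tag{2}$$

We say that a model has *gain* $\kappa\ge1$ whenever (2) holds along the rollout.

The elementary estimate $\sigma_k\le e^{2B}/k$ bounds the sum of the first $n$ sensitivities by $e^{2B}(1+\log n)$. The main technical step of this paper finds the true order of this sum, which is polynomial in $B$.

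**Proposition 1.** *For any $n$ keys in the unit ball of $\mathbb R^d$,*

$$\sum_{k=1}^n\sigma_k\le C^d\,\Phi(n).$$

*For every $n$, $d$ and $b$, some sequence of keys has $\sum_{k\le n}\sigma_k\ge C^{-d}\Phi(n)$.*

A state can affect a later prediction only through a key or a value at its own position. Every circuitous path therefore pays one sensitivity for each state it visits. Summing over paths gives our main result.

**Theorem 1.** *Let $h$ be a transformer HWM of any depth, with gain $\kappa$. For every $H$,*

$$\|\nabla_\theta J^h(\theta;H)\|\le\kappa L_rL_\pi\,H\exp\big(\kappa C^d\,\Phi(H)\big).$$

*In particular, every fixed transformer HWM satisfies*

$$\|\nabla_\theta J^h(\theta;H)\|=O\Big(H^{\,1+\kappa C^d(B/d)^{d/2}}\Big).$$

### 3.2 One Attention Head Attains the Bound

**Theorem 2.** *Let $d\ge1$, $b\ge1$ and $\kappa\ge240$. For every $H\ge2$, there are a one-layer, one-head transformer HWM with gain $\kappa$, and a scalar policy and reward with $L_r=L_\pi=1$, such that*

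$$\log|\nabla_\theta J^h(0;H)|\ge C^{-d}\Phi(H)-3.$$

*There is also one fixed model of this kind with*

$$\liminf_{H\to\infty}\frac{\log|\nabla_\theta J^h(0;H)|}{\log H}\ge C^{-d}\kappa\,(B/d)^{d/2}.$$

For given $d$ and $\kappa\ge240$, the logarithm of the worst-case gradient is thus $\Theta(\Phi(H))$, uniformly in $B\ge d$ and $H\ge3$. Exponential growth does occur, but it ends at a horizon of order $N$. For fixed models, the dependence of the degree on $\kappa$ is sharp as well.

## 4 Policy Gradient Growth with Direct Paths and Actions World Models

We now allow a state to reach the next prediction without passing through a key or a value. In a *general rollout*, step $t$ supplies the two tokens $\hat s_t,a_t$, or one joint token $(\hat s_t,a_t)$, or only $a_t$. The next state is

$$\hat s_{t+1}=\hat f(\hat s_t,a_t)+y_{i(t)},$$

where $i(t)$ is the last position of step $t$ and $\hat f$ is an optional skip connection. The policy input may or may not be detached. We assume that $\Gamma$ also bounds $\partial_s\pi_\theta$ and the Jacobians of $\hat f$. Taking only action tokens and $\hat f=0$ gives a transformer AWM.

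### 4.1 Only Direct Paths Cause Exponential Growth

Let $D_t$ be the backpropagated derivative of $\hat s_{t+1}$ with respect to $\hat s_t$ when all keys and values are detached. It includes the path through $a_t$ if there is no stop-gradient. The rollout has *direct rate* $\rho\ge0$, with constant $M\ge1$, if

$$\|D_tD_{t-1}\cdots D_{k+1}\|\le M\rho^{t-k}\qquad(0\le k<t).$$

In Section 3, $D_t=0$.

**Theorem 3.** *A general rollout with gain $\kappa$ and direct rate $\rho$ satisfies*

$$\|\nabla_\theta J(\theta;H)\|\le cL_rL_\pi\times\begin{cases}H\exp\big(cC^d\Phi(H)\big),&\rho<1,\\ H^2\exp\big(ce^{B}\sqrt H\big),&\rho=1,\\ H\rho^H\exp\big(cC^d\Phi(H)\big),&\rho>1,\end{cases}$$

*where $c$ depends only on $\kappa,\Gamma,M,\rho$. Conversely, for all $\rho,d,b$ and $H\ge2$, there is a scalar one-head example with $\kappa=240$, $D_t=\rho$ and $L_r=L_\pi=1$ such that*

$$\log|\nabla_\theta J|\ge\begin{cases}H\log\max\{1,\rho\}+c'C^{-d}\Phi(H)-c'',&\rho\ne1,\\ c'\sqrt H-c'',&\rho=1,\end{cases}$$

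*where $c',c''>0$ depend only on $\rho$.*

The middle case arises naturally. If the HWM of Section 3 predicts the increment $\hat s_{t+1}-\hat s_t$, then $D_t=I$, and the worst case changes from polynomial to $e^{\Theta(\sqrt H)}$.

**Remark 1.** The upper bounds also hold if $D_t$ is replaced by the entire one-step derivative of $\hat s_{t+1}$ with respect to $\hat s_t$. Under the hypotheses of Ma et al., one may therefore take $\rho=L_s$ and $M=1$, for either HWM layout.

### 4.2 Actions World Models and the Stop-Gradient

**Corollary 1.** *With the stop-gradient, a transformer AWM of any depth and gain $\kappa$ satisfies*

$$\|\nabla_\theta J^g(\theta;H)\|\le\kappa L_rL_\pi(H-1),$$

*and equality can hold. Without the stop-gradient, both lower bounds of Theorem 2 hold for one-head AWMs with $D_t=0$.*

The first statement replaces $O(H^3)$ by the optimal order $H$. It needs only the row-sum bound in (2), versions of which are known. The second shows that this advantage over HWMs relies on the stop-gradient. Once the policy closes the loop, AWMs with direct rate below one have the same worst-case growth function $\Phi$ as HWMs.

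## 5 Related Work

**Gradients through world models.** The closest work is Ma et al. (2024), from which we take the objective, the two model classes and the notion of a circuitous path. Exponential growth through recurrent or Markovian models is well known (Pascanu et al., 2013; Metz et al., 2021). Li et al. (2026) split gradients according to whether they pass through a transformer policy's memory, and compare the parts experimentally.

**Smoothness of one forward pass.** Castin et al. (2024) bound the Euclidean Lipschitz constant of attention. Length-independent bounds in the maximum-over-tokens norm appear in Newhouse et al. (2025) and Emadi (2026), and the first inequality in (2) is of this type. Barbero et al. (2024) bound Jacobians by sums over attention paths. Iterating a bound for one pass over a rollout gives only $\kappa^H$.

**Dilution of attention.** The fact that one of $t$ tokens has influence $O(1/t)$ under bounded logits underlies the stability bound of Li et al. (2023) and the long-run analysis of Blumer et al. (2026). Used in our Grönwall argument, it gives a degree of order $\kappa e^{2B}$. Proposition 1 supplies the sharp dependence for $B\ge d$ and the finite-horizon regimes.

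**Sensitivities and convex geometry.** Sensitivities come from coreset theory (Langberg and Schulman, 2010). Cohen et al. (2016) bound their online analogue for leverage scores with a potential function. Chen et al. (2026) bound the total sensitivity of a given set of attention keys, whereas we compare each key only with its predecessors. Pairing a cap with a dual cap through the Mahler volume is an idea from polytope approximation (Arya et al., 2023; Naszódi et al., 2017). We adapt it to a growing log-partition function. Our lower bound uses the standard lifting of points to a paraboloid.

## 6 Conclusions and Limitations

In a softmax transformer with bounded logits, paths through keys and values cannot sustain exponential gradient growth. Away from the critical rate $\rho=1$, their worst-case contribution is $\exp(\Theta(\Phi(H)))$, which is polynomial in the horizon. Lasting exponential growth requires an unstable direct path.

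These are worst-case results. At practical head dimensions and logit scales, both the degree and the crossover $N$ can be enormous, and $\kappa$ itself may grow with $B$ and with depth. Our bounds are therefore consistent with the exploding gradients observed by Ma et al.

The lower bounds use designed position embeddings, and we do not claim that training finds them. Sliding windows and unbounded recency biases fall outside our model. At $\rho=1$ we determine the order of the exponent in $H$, but not its dependence on $B$. Finally, we bound the size of the gradient and not its bias.

## Appendix A: Proofs

We write $X_t$ for the backpropagated derivative $d\hat s_t/d\theta$ and $\xi_t=\|X_t\|$. Thus $\xi_1=0$ and $\|\nabla_\theta J\|\le L_r\sum_{t\le H}\xi_t$.

We use the discrete Grönwall inequality, which follows by induction. For nonnegative numbers with $\zeta_1=0$,

$$\zeta_{t+1}\le a+\sum_{k\le t}c_k\zeta_k\ \text{ for all }t\quad\Longrightarrow\quad\zeta_{t+1}\le a\prod_{k\le t}(1+c_k)\le a\,e^{\sum_{k\le t}c_k}.\tag{3}$$

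### A.1 Proof of Lemma 1

Differentiating one head gives

$$do_i=\sum_{k\le i}w_{ik}\,dv_k+\sum_{k\le i}w_{ik}(v_k-o_i)\,(x_k\cdot dq_i+q_i\cdot dx_k),$$

where $\|v_k-o_i\|\le2\Gamma$. Write the Jacobian of layer $l$ as $\mathsf J^l=\mathsf A^l+\mathsf E^l$, where $\mathsf E^l$ collects the terms in $dv_k$ and $dx_k$. Then $\mathsf A^l$ is block diagonal. Indexing the heads by $j$, we have

$$\|\mathsf A^l_{ii}\|\le\Gamma+2p\Gamma^3\le3p\Gamma^3,\qquad \|\mathsf E^l_{ik}\|\le3\Gamma^3\sum_{j=1}^pw^{l,j}_{ik}.$$

Put $\gamma=6p\Gamma^3$. The block norms in each row of $\mathsf J^l$ sum to at most $\gamma$. The maximum row sum is submultiplicative, so a product of $m$ layer Jacobians has row sums at most $\gamma^m$. Also, $\|\mathsf E^l_{ik}\|\le(\gamma/p)\sum_j\sigma_k^{l,j}$ for every $i$.

Now use the identity

$$\mathsf J^L\cdots\mathsf J^1-\mathsf A^L\cdots\mathsf A^1=\sum_{l=1}^L\mathsf J^L\cdots\mathsf J^{l+1}\,\mathsf E^l\,\mathsf A^{l-1}\cdots\mathsf A^1.$$

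Block $(i,k)$ of the $l$-th summand has norm at most $\gamma^{L-l}\cdot(\gamma/p)\sum_j\sigma_k^{l,j}\cdot\gamma^{l-1}$. These bounds sum to $L\gamma^L\bar\sigma_k$. The embedding and readout multiply this bound and the row-sum bound by at most $\Gamma^2$. ∎

### A.2 Proof of the Upper Bound in Proposition 1

Let $|\cdot|$ denote volume, $\omega$ the volume of the unit ball of $\mathbb R^d$, and $S^\circ=\{z:z\cdot s\le1\text{ for all }s\in S\}$. We use two classical results.

- **Bourgain and Milman (1987).** There is an absolute $c_0>0$ such that $|S||S^\circ|\ge c_0^d\omega^2$ for every origin-symmetric convex body $S\subset\mathbb R^d$.
- **Rogers and Shephard (1957).** Every convex body $K\subset\mathbb R^d$ satisfies $|K-K|\le\binom{2d}{d}|K|\le4^d|K|$.

Let $\ell=\log(e+n/N)$ and $\Psi=b^{d/2}\sqrt{\ell(b+\ell)}$, so that $\Psi\ge N$. Since $\sum_k\sigma_k\le n$, it suffices to prove the bound $C^d\Psi$. The first token and the tokens with $\sigma_k<e^{-\ell}$ contribute at most $1+ne^{-\ell}\le2N$. It remains to treat

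$$\mathcal I=\{2\le k\le n:\ \sigma_k\ge e^{-\ell}\}.$$

**Step 1: two convex bodies for each token.** Let $\Lambda_k(q)=\log\sum_{j\le k}e^{q\cdot x_j}$. For $k\in\mathcal I$, define

$$\psi_k(q)=\Lambda_k(q)-q\cdot x_k+\|q\|/b.$$

This function is convex, $3$-Lipschitz and at least $\|q\|/b$. It therefore attains its minimum $m_k$ at some point $q_k^*$. Evaluating it at a query that attains $\sigma_k$ gives

$$0\le m_k\le\log(1/\sigma_k)+d\le\ell+d.$$

Define

$$K_k=\{q:\psi_k(q)\le m_k+d\},\qquad P_k=d\,(K_k-K_k)^\circ,\qquad \tau_k=e^{-2d}\sigma_k.$$

The convex body $K_k$ contains the ball of radius $d/3$ around $q_k^*$. Hence $P_k$ lies in the ball of radius $3/2$ around the origin. The two classical results give

$$|K_k||P_k|\ge d^d(c_0/4)^d\omega^2.\tag{4}$$

With $w=e^{q\cdot x_k-\Lambda_k(q)}$, we have $\Lambda_k(q)-\Lambda_{k-1}(q)=-\log(1-w)\ge w$. Consequently,

$$\big(\Lambda_k(q)-\Lambda_{k-1}(q)\big)e^{-\|q\|/b}\ge e^{-\psi_k(q)}\ge\tau_k\qquad(q\in K_k).\tag{5}$$

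**Step 2: a bound in query space.** All increments of $\Lambda_k$ are nonnegative, and $\Lambda_n(q)-\Lambda_1(q)\le\log n+2\|q\|$. Integrating (5) and summing gives

$$\sum_{k\in\mathcal I}\tau_k|K_k|\le\int_{\mathbb R^d}(\log n+2\|q\|)e^{-\|q\|/b}\,dq=\omega\,d!\,b^d(\log n+2db).\tag{6}$$

**Step 3: a bound in key space.** For $1\le k\le n$, let

$$G_k(y)=\sup_q\{q\cdot y-\Lambda_k(q)-\|q\|/b\}\in(-\infty,+\infty].$$

This is nonincreasing in $k$. Fix $k\in\mathcal I$ and $y=x_k+z$ with $z\in P_k$, so that $G_k(y)=\sup_q\{q\cdot z-\psi_k(q)\}$.

We claim that this supremum is attained in $K_k$. Any $q\notin K_k$ can be written as $q_k^*+\lambda(q'-q_k^*)$ with $\lambda>1$ and $\psi_k(q')=m_k+d$. Convexity gives $\psi_k(q)\ge m_k+\lambda d$, while the definition of $P_k$ gives $z\cdot(q-q_k^*)\le\lambda d$. So $q$ does no better than $q_k^*$, and the claim follows by compactness.

Using a maximizer in $K_k$ as a candidate for $G_{k-1}(y)$, we obtain from (5)

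$$G_{k-1}(y)\ge G_k(y)+\tau_k.\tag{7}$$

The claim also gives

$$z\cdot q_k^*-m_k\le G_k(y)\le z\cdot q_k^*+d-m_k.\tag{8}$$

Next we bound $z\cdot q_k^*$. For $\lambda\ge1$ and positive $c_j$ we have $\sum c_j^\lambda\le(\sum c_j)^\lambda$, which implies $\psi_k(\lambda q)\le\lambda\psi_k(q)$. Taking $\lambda=1+d/(\ell+d)$ shows that $\lambda q_k^*\in K_k$. Hence $\pm\frac{d}{\ell+d}q_k^*\in K_k-K_k$, and so $|z\cdot q_k^*|\le\ell+d$. By (8),

$$|G_k(y)|\le2(\ell+d).$$

Now fix $y$, and consider all $k\in\mathcal I$ with $y\in x_k+P_k$. By (7) and monotonicity, the intervals $[G_k(y),G_k(y)+\tau_k]$ have disjoint interiors. They lie in $[-2(\ell+d),2(\ell+d)+1]$, so their lengths sum to at most $5(\ell+d)$. Every set $x_k+P_k$ lies in the ball of radius $5/2$. Integrating over this ball gives

$$\sum_{k\in\mathcal I}\tau_k|P_k|\le5(\ell+d)(5/2)^d\omega.\tag{9}$$

**Step 4: combining the bounds.** By (4) and the Cauchy–Schwarz inequality,

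$$d^d(c_0/4)^d\omega^2\Big(\sum_{\mathcal I}\tau_k\Big)^2\le\Big(\sum_{\mathcal I}\tau_k|K_k|\Big)\Big(\sum_{\mathcal I}\tau_k|P_k|\Big).$$

Substituting (6) and (9), and using $d!\le d^d$, we find

$$\Big(\sum_{\mathcal I}\sigma_k\Big)^2\le C^db^d(\log n+2db)(\ell+d).$$

Finally, $\log n\le\ell+\log N\le\ell+db$ and $\ell+d\le2d\ell$. The right side is therefore at most $6d^2C^d\Psi^2$, and $6d^2$ is absorbed by enlarging $C$. ∎

### A.3 Proof of Theorem 1

By causality, we may apply Lemma 1 to the token sequence of the whole rollout. States occupy odd positions and predictions are read at even positions. Hence $\partial y_{2t}/\partial\hat s_k=E_{2t,2k-1}$, and the chain rule gives

$$X_{t+1}=\sum_{k\le t}\frac{\partial y_{2t}}{\partial a_k}\,\partial_\theta\pi_\theta(\hat s_k)+\sum_{k\le t}E_{2t,2k-1}X_k.$$

By (2),

$$\xi_{t+1}\le\kappa L_\pi+\kappa\sum_{k\le t}\bar\sigma_{2k-1}\xi_k.$$

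Proposition 1 holds for every sequence of keys, so it applies to each head. Thus $\sum_{k<H}\bar\sigma_{2k-1}\le C^d\Phi(2H)\le2C^d\Phi(H)$. Applying (3) and summing over $t$ proves the first bound. The second follows from $\Phi(H)=b^{d/2}\log H+O_{b,d}(1)$. ∎

### A.4 Tightness of Proposition 1

We divide time into consecutive blocks $I_1,I_2,\dots$, starting at time $1$. Block $i$ has size $n_i\ge1$, a key $x^{(i)}$ of norm at most $1$, and a query $q^{(i)}$ of norm at most $B$.

**Lemma 2.** *For all $d,b,H$, there is a list of blocks such that*

$$n_ie^{q^{(i)}\cdot x^{(i)}}\ge\frac1{30}\sum_{j\le i+1}n_je^{q^{(i)}\cdot x^{(j)}}\quad\text{for every }i,\tag{10}$$

*and the number $T$ of blocks contained in $\{1,\dots,H\}$ is at least $C^{-d}\Phi(H)-1$. For given $d,b$, one infinite list with $n_i\to\infty$ has these properties for all large $H$.*

*Proof.* **Construction.** Put

$$B'=B/12,\qquad m=\min\{\ell,b\}/12,\qquad R=\max\{\ell,b\}/12,\qquad\delta=\sqrt{72/b}.$$

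Let $\nu=0$ if $\ell\le b$, and $\nu=1$ otherwise. Let $Y$ be a maximal $\delta$-separated subset of the unit ball of $\mathbb R^{d-1}$, which is a single point if $d=1$. Comparing volumes gives $\#Y\ge\delta^{-(d-1)}$. Let $Z=\{1+j\sqrt{6/m}:j=0,1,\dots\}\cap[1,2]$, so that $\#Z\ge\sqrt{m/6}$.

Create one block for each triple $(u,y,\lambda)$ with $u\in\{0,\dots,\lfloor R\rfloor\}$, $y\in Y$ and $\lambda\in Z$. Order the blocks by increasing $u$, and then by a fixed order on $Y\times Z$. The key, query and size of a block are

$$x=\frac14\Big(y,\ -\frac{\|y\|^2}2+\frac{m\lambda+(1-\nu)u}{B'}\Big),\qquad q=4B'\lambda\,(y,1),\qquad n=\Big\lceil e^{m(2-\lambda^2/2)+\nu u}\Big\rceil.$$

Since $m\le B'$ and $(1-\nu)u\le B'$, the last coordinate of $4x$ lies in $[-1/2,3]$. Thus $\|x\|\le1$. Also $\|q\|\le8\sqrt2B'\le B$. The exponent defining $n$ is nonnegative, so rounding increases it by a factor of at most $2$.

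**Proof of (10).** Let primes refer to a second block. Completing squares gives

$$\frac{n'e^{q\cdot x'}}{ne^{q\cdot x}}\le2\exp\Big(-\frac{B'\lambda}2\|y-y'\|^2-\frac m2(\lambda-\lambda')^2+\eta(u'-u)\Big),$$

where $\eta=(1-\nu)\lambda+\nu\in[1,2]$. All blocks up to the next one have $u'\le u+1$. We sum the three factors separately.

- At most $(2j+3)^d$ points of $Y$ lie at a distance in $[j\delta,(j+1)\delta)$ from $y$, by comparing volumes. Since $B'\delta^2/2=3d$, the sum over $y'$ is at most $1+\sum_{j\ge1}\big((2j+3)e^{-3j^2}\big)^d<4/3$.
- The sum over $\lambda'$ is at most $\sum_{j\in\mathbb Z}e^{-3j^2}<1.1$.
- The sum over $u'\le u+1$ is at most $e^2+(1-e^{-1})^{-1}<9$.

Since $2\cdot\frac43\cdot1.1\cdot9<30$, inequality (10) follows.

**Counting blocks.** Write $\Psi=b^{d/2}\sqrt{\ell(b+\ell)}$, so that $\Phi(H)\le\Psi\le2N\ell$. The number of blocks in the list is at least

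$$\delta^{-(d-1)}\sqrt{m/6}\;R=\frac{72^{-d/2}}{12}\,b^{d/2}\sqrt{\ell\max\{\ell,b\}}\ge\frac{72^{-d/2}}{17}\Psi.$$

Each block has size at most $2e^{3m/2+\nu R}\le2e^{\ell/4}$. Hence either all blocks fit in $\{1,\dots,H\}$, or at least $\lfloor He^{-\ell/4}/2\rfloor$ do.

If $H\le N$, then $He^{-\ell/4}/2\ge H/4$. If $H>N$, then $H\ge Ne^\ell/4$, so

$$He^{-\ell/4}/2\ge Ne^{3\ell/4}/8\ge N\ell/4\ge\Psi/8.$$

In all cases, $T\ge C^{-d}\Phi(H)-1$.

When $\ell>b$, only $R$ depends on $H$. These lists are therefore initial segments of one infinite list, in which $n\ge e^u\to\infty$. ∎

Give each time in $I_i$ the key $x^{(i)}$. By (10), each $k\in I_i$ has $\sigma_k\ge1/(30n_i)$. Since $\sigma_1=1$,

$$\sum_{k\le H}\sigma_k\ge\max\{1,T/30\}\ge(T+1)/31.$$

This proves the lower bound in Proposition 1. ∎

### A.5 Tightness of Theorem 1: Proof of Theorem 2

**The model.** Take scalar states and actions, with $\hat s_1=0$, $r(s)=s$ and $\pi_\theta\equiv\theta$. Position embeddings give both tokens of step $t$ the same key $x_t$ and query $q_t$. A state token has value $\hat s_t$ and an action token has value $0$. The output at a position is $\kappa$ times the attention output, plus the action if the token is an action. Then

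$$\hat s_{t+1}=a_t+\frac\kappa2\sum_{k\le t}\alpha_{tk}\hat s_k,\qquad\alpha_{tk}=\frac{e^{q_t\cdot x_k}}{\sum_{j\le t}e^{q_t\cdot x_j}}.$$

The Jacobian row sums are at most $\max\{\kappa,1+\kappa/2\}=\kappa$, and $|E_{ik}|\le\kappa w_{ik}\le\kappa\sigma_k$. So the model has gain $\kappa$. At $\theta=0$ the rollout is identically zero, and the assumptions of Section 2 hold. All $X_t$ are nonnegative, so $\nabla_\theta J^h=\sum_t\xi_t$, where

$$\xi_{t+1}=1+\frac\kappa2\sum_{k\le t}\alpha_{tk}\xi_k.\tag{11}$$

**The schedule.** Use the blocks of Lemma 2, with $x_t=x^{(i)}$ for $t\in I_i$. Set $q_t=q^{(i)}$ when $t+1$ is among the first $\lceil n_{i+1}/2\rceil$ times of $I_{i+1}$. Set $q_t=q^{(i+1)}$ when $t+1$ is among its remaining times. Any unassigned key or query is zero.

**Growth across a block.** Let $\bar\xi_i$ be the mean of $\xi_t$ over $I_i$, and write $n=n_{i+1}$. While the first half of $I_{i+1}$ is generated, (10) gives each $k\in I_i$ a weight of at least $1/(30n_i)$. Each of these new derivatives is thus at least $\kappa\bar\xi_i/60$.

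While the second half is generated, each existing element of $I_{i+1}$ has weight at least $1/(30n)$. Each step therefore multiplies the running sum of $\xi$ over $I_{i+1}$ by at least $1+\kappa/(60n)$. Altogether,

$$\bar\xi_{i+1}\ge\frac\kappa{120}\Big(1+\frac\kappa{60n}\Big)^{\lfloor n/2\rfloor}\bar\xi_i.\tag{12}$$

The factor in (12) is at least $2$, and $\bar\xi_2\ge1$ by (11). Hence $\nabla_\theta J^h\ge2^{T-2}$. This also holds when $T<2$, because $\xi_2=1$. The bound on $T$ proves the first statement.

For the infinite list, the factor in (12) tends to $(\kappa/120)e^{\kappa/120}$, so it eventually exceeds $e^{\kappa/120}$. Thus $\log\nabla_\theta J^h\ge\kappa T/120-O(1)$ as $H\to\infty$. The second statement follows from $\Phi(H)/\log H\to b^{d/2}$. ∎

### A.6 Proof of the Upper Bounds in Theorem 3

Each token $e_i$ of step $k$ satisfies $de_i/d\theta=R_iX_k+V_i$, with $\|R_i\|\le2\Gamma$ and $\|V_i\|\le L_\pi$. By Lemma 1,

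$$X_{t+1}=D_tX_t+\sum_{k\le t}\tilde E_{tk}X_k+U_t,$$

where

$$\|U_t\|\le F:=(\kappa+\Gamma)L_\pi,\qquad\|\tilde E_{tk}\|\le\varepsilon_k:=2\Gamma\kappa\sum_{i\text{ in step }k}\bar\sigma_i.$$

Moving $\tilde E_{tt}$ into $D_t$ preserves these bounds, which justifies Remark 1. Proposition 1 and the estimate $\sigma_i\le e^{2B}/i$ give

$$\sum_{k<H}\varepsilon_k\le4\Gamma\kappa C^d\Phi(H),\qquad\varepsilon_k\le4\Gamma\kappa e^{2B}/k.$$

Unrolling the term $D_tX_t$ gives

$$X_{t+1}=\sum_{i\le t}D_t\cdots D_{i+1}\Big(U_i+\sum_{k\le i}\tilde E_{ik}X_k\Big).$$

With $S_j=1+\rho+\dots+\rho^{j-1}$, it follows that

$$\xi_{t+1}\le MFS_t+M\sum_{k\le t}S_{t+1-k}\,\varepsilon_k\xi_k.\tag{13}$$

**Case $\rho\ne1$.** Put $\rho_+=\max\{1,\rho\}$ and $M'=M/|1-\rho|$. Since $MS_j\le M'\rho_+^j$, the sequence $\zeta_t=\xi_t\rho_+^{-t}$ satisfies

$$\zeta_{t+1}\le M'F+M'\sum_{k\le t}\varepsilon_k\zeta_k.$$

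Apply (3) and sum over $t$.

**Case $\rho=1$.** Let $K=4M\Gamma\kappa e^{2B}$ and $(\mathcal V\zeta)_t=\sum_{1\le k<t}(t-k)\zeta_k/k$. Then (13) gives $\xi_t\le MFt+K(\mathcal V\xi)_t$.

Let $\phi_j(t)=t(t+1)\cdots(t+j-1)$ for $j\ge1$. We have

$$(\mathcal V\phi_j)_t\le(j-1)!\sum_{k=0}^{t-1}(t-k)\binom{k+j-1}{j-1}=(j-1)!\binom{t+j}{j+1}=\frac{\phi_{j+1}(t)}{j(j+1)}.$$

The operator $\mathcal V$ is monotone, and $(\mathcal V^j\zeta)_t=0$ for $j\ge t$. Iterating therefore gives

$$\xi_t\le MF\sum_{j=0}^{t-1}\frac{K^j\phi_{j+1}(t)}{j!\,(j+1)!}\le MFt\sum_{j\ge0}\frac{(2Kt)^j}{(j!)^2}\le MFt\,e^{2\sqrt{2Kt}}.$$

Summing over $t$ completes the proof. ∎

### A.7 Tightness of Theorem 3

Use the model of Appendix A.5 with $\kappa=240$, and add the skip connection $\hat f(s,a)=\rho s$. Then $D_t=\rho$ and

$$\xi_{t+1}=\rho\xi_t+1+120\sum_{k\le t}\alpha_{tk}\xi_k.$$

**Case $\rho<1$.** With the same schedule, this sequence dominates (11), so Theorem 2 applies.

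**Case $\rho>1$.** Keep the keys, and set $q_t=q^{(i)}$ for $t\in I_i$. By (10), $\xi_{t+1}\ge(\rho+4/n_i)\xi_t$ for $t\in I_i$. The steps of this block multiply $\xi$ by at least $\rho^{n_i}(1+4/\rho)$. Every other step multiplies it by at least $\rho$. Blocks $2,\dots,T-1$ lie in $\{2,\dots,H-1\}$, so

$$\xi_H\ge\rho^{H-2}(1+4/\rho)^{T-2}.$$

The bound on $T$ in Lemma 2 gives the claim.

**Case $\rho=1$.** Set all queries to zero, so that $\alpha_{tk}=1/t\ge1/H$. The sequence $\xi_t$ is increasing. Let $j=\lceil\sqrt H\rceil$ and suppose $t+2j\le H$. Each of the steps $t+j,\dots,t+2j-1$ adds at least $120j\xi_t/H$. Hence $\xi_{t+2j}\ge121\,\xi_t$, and

$$\xi_H\ge121^{\lfloor(H-2)/(2j)\rfloor}.$$

Taking logarithms gives the claim. ∎

### A.8 Proof of Corollary 1

With the stop-gradient, $X_{t+1}=\sum_{k\le t}(\partial y_t/\partial a_k)\,\partial_\theta\pi_\theta(\hat s_k)$. By (2), $\xi_{t+1}\le\kappa L_\pi$, and summing gives the bound. Equality holds with $\kappa=1$ for the uniform attention model $\hat s_{t+1}=t^{-1}\sum_{k\le t}a_k$, with $\pi_\theta\equiv\theta$ and $r(s)=s$.

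Without the stop-gradient, take $\hat s_1=0$, $\pi_\theta(s)=\theta+s$ and $\hat s_{t+1}=\frac\kappa2\sum_{k\le t}\alpha_{tk}a_k$, with the schedule of Appendix A.5. This model has gain $\kappa$. Actions enter only through values, so $D_t=0$. The derivatives satisfy

$$\xi_{t+1}=\frac\kappa2+\frac\kappa2\sum_{k\le t}\alpha_{tk}\xi_k.$$

This sequence dominates (11), so both lower bounds of Theorem 2 hold. ∎
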